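\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand*{\R}{\mathbb R}
\newcommand*{\cU}{\mathcal U}
\newcommand*{\ww}{\widehat w}
\newcommand*{\wu}{\widehat u}
\newcommand*{\wx}{\widehat x}
\newcommand*{\wF}{\widehat F}
\newcommand*{\wG}{\widehat G}
\newcommand*{\wph}{\widehat\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Second-order conditions for local controllability]{A short proof of
second-order sufficient conditions for local controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
{\sc Abstract}
\end{center}
\medskip

A short proof is given of the theorem of Avakov and Magaril-Il'yaev on second-order
conditions for local controllability of a smooth abstract system that admits mixes of
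controls. It uses only finite-dimensional separation, Taylor's formula and the fixed
point theorems of Banach and Brouwer. A regularity condition on which the original proof
tacitly relies is stated explicitly, and examples show that it cannot be omitted.

Bibliography: 11 titles.

\section*{Introduction}

The main result of Avakov and Magaril-Il'yaev \cite[Theorem~1]{AM} says that an abstract
control system is locally controllable, with a square-root estimate, if along some
critical direction no Lagrange multiplier satisfies both the minimum condition and the
second-order inequality. The reference control is interior. The system is twice
continuously differentiable near the reference point, has an invertible derivative in
the phase variable there, and admits mixes of controls. We prove this theorem by one
separation in a finite-dimensional space and one explicit substitution. The substitution
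turns the system into a small perturbation of a triangular linear one, which is solved by
the theorems of Banach and Brouwer. No implicit or inverse function theorem is invoked.
The substitution is a parabolic variation, which is a classical device (see
\cite{GB,B,D}). The simplification comes from putting the phase variable, the weights of
the mix and the accuracy of the mix into one such variation.

There are three sections. The first contains the theorem, its proof and the resulting
optimality conditions. Among its assumptions we list a regularity condition at controls
far from the reference one, which is used in \cite{AM} but not listed there. The second
section deduces the corresponding theorem for differential equations with an open control
set, and ends with comments on earlier work. The third shows by two examples that the
theorem is false without the regularity condition.

\section{The abstract control system}

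Let $X$, $Y$, $Z$ be normed spaces and $\cU\subset Z$. We write $w=(\xi,x)$ for the
points of $E=\R^n\times X$ and put $\|w\|=|\xi|+\|x\|$. Given $F\colon E\times\cU\to Y$
and $G=(f,g)\colon E\to\R^{m_1}\times\R^{m_2}=\R^m$, we study the system
\begin{equation}\label{sys}
F(w,u)=0,\quad u\in\cU,\quad f(w)\le0,\quad g(w)=0.
\end{equation}
Vectors are compared coordinate by coordinate. A solution $(\ww,\wu)$ of \eqref{sys} with
$\wu\in\operatorname{int}\cU$ is called \emph{admissible}. We fix one, and mark Fr\'echet
derivatives taken at it by a hat.

\begin{definition}
System \eqref{sys} is \emph{locally controllable} with respect to $(\ww,\wu)$ if, whatever
the neighbourhood $W$ of $\ww$, the relations
\begin{equation}\label{pert}
F(w_y,u_y)=0,\quad f(w_y)\le y_1,\quad g(w_y)=y_2
\end{equation}
have a solution $(w_y,u_y)\in W\times\cU$ for all sufficiently small
$y=(y_1,y_2)\in\R^m$.
\end{definition}

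For $q=(d,v)\in E\times Z$, let $\Lambda(q)$ be the set of pairs $(y^*,\lambda)$, with
$y^*\in Y^*$ and $0\ne\lambda=(\lambda_1,\lambda_2)\in(\R^m)^*$, such that
\begin{equation}\label{mult}
\begin{cases}
\wF_w^*y^*+(\wG')^*\lambda=0,\\[2pt]
\langle y^*,F(\ww,u)\rangle\ge0\quad\text{for all }u\in\cU,\\[2pt]
\lambda_1\ge0,\quad\langle\lambda_1,f(\ww)\rangle=0,\\[2pt]
\langle y^*,\wF''[q,q]\rangle+\langle\lambda,\wG''[d,d]\rangle\ge0.
\end{cases}
\end{equation}
Since $F(\ww,\wu)=0$, the second line is the minimum condition. Let
$\Sigma^k=\{\alpha\in\R^k_+:\alpha_1+\dots+\alpha_k<1\}$, and for $\alpha\in\Sigma^k$ put
$\alpha_0=1-\alpha_1-\dots-\alpha_k$.

\medskip
{\bf Basic Assumptions}:
\begin{itemize}
\item[1)] The spaces $X$, $Y$, $Z$ are complete.
\item[2)] $F$ is of class $C^2$ near $(\ww,\wu)$, $G$ is of class $C^2$ near $\ww$, and
$A=\wF_x$ is invertible.
\item[3)] For any $u_1,\dots,u_k\in\cU$ there are neighbourhoods $O$ of $\ww$ and
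$O'\subset\cU$ of $\wu$, and controls $M_\varepsilon(\alpha,u_0)\in\cU$ (the \emph{mixes}
of $u_0,\dots,u_k$), defined for $\varepsilon>0$, $\alpha\in\Sigma^k$, $u_0\in O'$, such
that for all $w\in O$ the derivatives below exist and
\begin{equation}\label{mix}
\begin{aligned}
\Bigl\|F(w,M_\varepsilon(\alpha,u_0))-\sum_{i=0}^k\alpha_iF(w,u_i)\Bigr\|&<\varepsilon,\\
\Bigl\|F_x(w,M_\varepsilon(\alpha,u_0))-\sum_{i=0}^k\alpha_iF_x(w,u_i)\Bigr\|&<\varepsilon.
\end{aligned}
\end{equation}
\item[4)] For fixed $\varepsilon$ and $u_0,\dots,u_k$, the mapping
$(w,\alpha)\mapsto F(w,M_\varepsilon(\alpha,u_0))$ is continuous on $O\times\Sigma^k$.
For each $u\in\cU$, the mapping $F(\cdot,u)$ is continuous at $\ww$ and $F_x(\cdot,u)$ is
bounded near $\ww$.
\end{itemize}

Conditions 1)--3) are contained in the Basic Assumptions of \cite{AM}, where the mix is
also required to be continuous in $\alpha$. With that requirement, 4) holds as soon as $F$
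is continuous and $F_x$ is locally bounded. Regularity of this kind is taken for granted
in \cite{AM}: the $C^2$ implicit function theorem is applied there to
$\sum\alpha_iF(w,u_i)$ with arbitrary $u_1,\dots,u_k\in\cU$, and Proposition~2 there
asserts that the solution for a mixed control depends continuously on $\alpha$. In
Section~3 we show that neither the continuity of $F$ nor the bound on $F_x$ can simply be
dropped.

The cone of critical directions is
$$
K=\{\,q=(d,v)\in E\times Z:\ \wF'q=0,\ \ \widehat f'd\le0,\ \ \widehat g'd=0\,\}.
$$

\begin{theorem}[Avakov and Magaril-Il'yaev]\label{T1}
Suppose that the Basic Assumptions {\rm 1)--4)} hold at an admissible point $(\ww,\wu)$
and that $\Lambda(q)=\emptyset$ for some $q=(d,v)\in K$. Then there is $\kappa_0>0$ such
that, for all sufficiently small $y\in\R^m$, relations \eqref{pert} have a solution
$(w_y,u_y)\in E\times\cU$ with
$$
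\|w_y-\ww\|\le\kappa_0|y|^{1/2}.
$$
In particular, system \eqref{sys} is locally controllable with respect to $(\ww,\wu)$.
\end{theorem}

We first solve the linear equations that govern the terms of second order. Put
$b=\frac12\wF''[q,q]$ and $c=\frac12\wG''[d,d]$, and consider the convex cone
$$
R=\{\,r\in\R^{m_1}\times\{0\}\subset\R^m:\ r_j\ge0\text{ whenever }f_j(\ww)=0\,\}.
$$

\begin{proposition}\label{P1}
In the setting of Theorem~\ref{T1} there are controls $u_1,\dots,u_k\in\cU$, a ball
$B=\{s\in\R^m:|s|\le2\rho\}$ with $\rho>0$, and affine mappings $e\colon B\to E$,
$a\colon B\to\R^k_+$, $r\colon B\to R$ such that, for all $s\in B$,
\begin{equation}\label{lin}
\wF_we(s)+\sum_{i=1}^ka_i(s)F(\ww,u_i)+b=0,\qquad \wG'e(s)+r(s)+c=s.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Gamma$ be the cone of finite nonnegative combinations of the vectors $F(\ww,u)$,
$u\in\cU$. The set
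$$
C=\{\,\wG'e+r+c:\ (e,\gamma,r)\in E\times\Gamma\times R,\ \ \wF_we+\gamma+b=0\,\}
\subset\R^m
$$
is convex, and it is nonempty because $A$ is onto. Suppose that
$0\notin\operatorname{int}C$. Then some linear functional $\lambda\ne0$ is nonnegative on
$C$. With $y^*=-(A^{-1})^*\wG_x^*\lambda$, the affine function
$$
L(e,\gamma,r)=\langle y^*,\wF_we+\gamma+b\rangle+\langle\lambda,\wG'e+r+c\rangle
$$
does not depend on the $X$-component of $e$. That component can always be chosen so that
$\wF_we+\gamma+b=0$. Hence $L\ge0$ on the whole cone $E\times\Gamma\times R$, and so both
the linear part and the constant term of $L$ are nonnegative there. The terms in $e$, in
$\gamma$, in $r$ and the constant term give, in this order, the four lines of
\eqref{mult}. This contradicts $\Lambda(q)=\emptyset$.

Thus $C$ contains an $m$-simplex with $0$ in its interior. Choose a triple $(e,\gamma,r)$
for each vertex. The $m+1$ chosen vectors $\gamma$ have the form
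$\sum_{i=1}^ka_iF(\ww,u_i)$, $a\in\R^k_+$, with a common finite list $u_1,\dots,u_k$.
Extend $e$, $a$, $r$ affinely from the vertices to the simplex, and restrict them to a
small ball about $0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Let $D$ be the closed unit ball of $X$. For $s\in B$, $z\in D$ and small $\tau>0$ put
\begin{equation}\label{sub}
\begin{aligned}
w^\tau&=w^\tau(s,z)=\ww+\tau d+\tau^2\bigl(e(s)+(0,z)\bigr),\\
u^\tau&=u^\tau(s)=M_{\tau^3}\bigl(\tau^2a(s),\,\wu+\tau v\bigr).
\end{aligned}
\end{equation}
All symbols $o(\cdot)$ below refer to $\tau\to0$ and are uniform in $(s,z)\in B\times D$.

Since $\wF'q=0$, Taylor's formula gives
$$
F(w^\tau,\wu+\tau v)=\tau^2\bigl(\wF_we(s)+Az+b\bigr)+o(\tau^2).
$$
In the mix this term has weight $1+o(1)$, while the terms
$F(w^\tau,u_i)=F(\ww,u_i)+o(1)$, $1\le i\le k$, have weights $\tau^2a_i(s)$. Similarly,
$F_x(w^\tau,\wu+\tau v)=A+o(1)$, and the operators $F_x(w^\tau,u_i)$ stay bounded. So
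\eqref{mix} and the first equation in \eqref{lin} yield
$$
F(w^\tau,u^\tau)=\tau^2Az+o(\tau^2),\qquad F_x(w^\tau,u^\tau)=A+o(1).
$$
In other words, the mapping
$$
T^\tau_s(z)=z-\tau^{-2}A^{-1}F\bigl(w^\tau(s,z),u^\tau(s)\bigr)
$$
and its derivative in $z$ are both $o(1)$. For small $\tau$ it is therefore a
$\frac12$-contraction of $D$ into itself. Its fixed point $z^\tau(s)$ is $o(1)$ and solves
the equation $F(w^\tau,u^\tau)=0$. It is continuous in $s$ by 4), because
$$
\|z^\tau(s')-z^\tau(s)\|\le2\,\|T^\tau_{s'}(z^\tau(s))-T^\tau_s(z^\tau(s))\|.
$$

Now set $z=z^\tau(s)$. By Taylor's formula and the second equation in \eqref{lin},
\begin{equation}\label{G}
G(w^\tau)=\bigl[\,G(\ww)+\tau\wG'd-\tau^2r(s)\,\bigr]+\tau^2\bigl(s+\delta^\tau(s)\bigr),
\end{equation}
where $\delta^\tau$ is continuous on $B$ and $\delta^\tau=o(1)$. The last $m_2$
coordinates of the square bracket vanish. The first $m_1$ are nonpositive for small $\tau$:
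this is clear if $f_j(\ww)<0$, and follows from $q\in K$ and $r(s)\in R$ if $f_j(\ww)=0$.

For $y=0$ take $(w_y,u_y)=(\ww,\wu)$. For $y\ne0$ put $\tau=(|y|/\rho)^{1/2}$. If $y$ is
small enough, then all of the above applies, $|\delta^\tau|\le\rho$ on $B$, and
$\|w^\tau-\ww\|\le(\|d\|+1)\tau$. The continuous mapping
$s\mapsto\tau^{-2}y-\delta^\tau(s)$ then sends $B$ into itself, and by Brouwer's theorem
it has a fixed point. At this point the last term of \eqref{G} equals $y$. Hence
$(w^\tau,u^\tau)$ satisfies \eqref{pert}, and the estimate holds with
$\kappa_0=(\|d\|+1)\rho^{-1/2}$.
\end{proof}

Optimality conditions follow in the same way as in \cite{AM}. Call $(\ww,\wu)$ a
\emph{strong minimum} of a function $f_0\colon E\to\R$ if $f_0(w)\ge f_0(\ww)$ for all
solutions $(w,u)$ of \eqref{sys} with $w$ close enough to $\ww$.

\begin{corollary}\label{C1}
Let the Basic Assumptions hold at an admissible point $(\ww,\wu)$ which is a strong
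minimum of $f_0$, and let $f_0$ be of class $C^2$ near $\ww$. Then for each
$q=(d,v)\in K$ with $\widehat f_0'd\le0$ there are $y^*$ and $(\lambda_0,\lambda)\ne0$,
$\lambda_0\ge0$, which satisfy \eqref{mult} with $\lambda_0\widehat f_0'$ added on the
left of the first line and $\lambda_0\widehat f_0''[d,d]$ on the left of the last. If
$\Lambda(q)=\emptyset$, then $\lambda_0>0$.
\end{corollary}

\begin{proof}
If there were no such multipliers, Theorem~\ref{T1} would apply to \eqref{sys} with the
extra inequality $f_0(w)-f_0(\ww)\le0$. Lowering the right-hand side of this inequality
alone contradicts minimality. Finally, $\lambda_0=0$ would give
$(y^*,\lambda)\in\Lambda(q)$.
\end{proof}

\section{Application to differential equations}

Let $U\subset\R^l$ be open. Let $\varphi\colon[0,1]\times\R^n\times U\to\R^n$ be
continuous and have continuous derivatives of orders one and two in $(x,u)$, and let
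$G=(f,g)\colon\R^n\times\R^n\to\R^m$ be of class $C^2$. Consider the system
\begin{equation}\label{ode}
\begin{gathered}
\dot x=\varphi(t,x,u),\quad u(t)\in U\quad\text{a.e. on }[0,1],\\
f(x(0),x(1))\le0,\quad g(x(0),x(1))=0,
\end{gathered}
\end{equation}
with $x$ absolutely continuous and $u\in L_\infty$. Any other compact time interval
reduces to $[0,1]$ by an affine change of variable. A control is \emph{regular} if almost
all its values lie in a compact subset of $U$.

Fix a solution $(\wx,\wu)$ of \eqref{ode}; hats now denote values along it. We write
$\wG_0$ and $\wG_1$ for the derivatives of $G$ in its two arguments, and $\wph''$ for the
second derivative of $\varphi$ in $(x,u)$. Given a pair $(h,v)$ and $\eta=(h(0),h(1))$,
consider the following conditions on a row vector $\lambda=(\lambda_1,\lambda_2)$ and an
absolutely continuous row vector function $p$:
\begin{equation}\label{pmp}
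\begin{cases}
-\dot p=p\,\wph_x,\quad p(0)=\lambda\wG_0,\quad p(1)=-\lambda\wG_1,\\[2pt]
\max_{u\in U}p(t)\varphi(t,\wx(t),u)=p(t)\wph(t)\quad\text{a.e.},\\[2pt]
\lambda_1\ge0,\quad\lambda_1f(\wx(0),\wx(1))=0,\\[2pt]
-\int_0^1p\,\wph''[(h,v),(h,v)]\,dt+\lambda\wG''[\eta,\eta]\ge0.
\end{cases}
\end{equation}

\begin{theorem}[{\cite[Theorem~3]{AM}}]\label{T2}
Let $\wu$ be regular. Let an absolutely continuous $h$ and $v\in L_\infty$ satisfy
$\dot h=\wph_xh+\wph_uv$, $\widehat f'\eta\le0$, $\widehat g'\eta=0$, and suppose that
\eqref{pmp} has no solution with $\lambda\ne0$. Then there is $c_0>0$ such that, for all
sufficiently small $y=(y_1,y_2)$, the first line of \eqref{ode} has a solution
$(x_y,u_y)$ with
$$
f(x_y(0),x_y(1))\le y_1,\quad g(x_y(0),x_y(1))=y_2,\quad\|x_y-\wx\|_C\le c_0|y|^{1/2}.
$$
\end{theorem}

\begin{proof}
Let $X=Y$ be the H\"older space $C^{1/2}([0,1],\R^n)$, let $Z=L_\infty$, and let $\cU$ be
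the open set of regular controls. Put $(J\theta)(t)=\int_0^t\theta$. An increment of
$J\theta$ is bounded both by $2\|J\theta\|_C$ and by $\|\theta\|_{L_\infty}|t-t'|$, so
\begin{equation}\label{int}
\|J\theta\|_X\le\|J\theta\|_C+\bigl(2\|J\theta\|_C\|\theta\|_{L_\infty}\bigr)^{1/2}.
\end{equation}
We apply Theorem~\ref{T1} at $\ww=(\wx(0),\wx)$ to the mappings
$$
F(\xi,x,u)=x-\xi-J\varphi(\cdot,x,u)\quad\text{and}\quad(\xi,x)\mapsto G(\xi,x(1)).
$$
Both are of class $C^2$ everywhere, since $\varphi$ and its derivatives are uniformly
continuous on compact sets and $J\colon L_\infty\to X$ is bounded. The Volterra operator
$Az=z-J(\wph_xz)$ is invertible on $C$, and hence on $X$, because $z-Az$ is always
Lipschitz.

To construct a mix, cut $[0,1]$ into $N$ equal cells, and each cell into consecutive
pieces of relative lengths $\alpha_0,\dots,\alpha_k$. Let $\chi_i$ be the indicator of the
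union of the $i$th pieces, and put $M=\sum_{i=0}^k\chi_iu_i$. Let $O$ be bounded. The
differences in \eqref{mix}, the second one being applied to $z$ with $\|z\|_X\le1$, are
sums of $k+1$ terms $-J((\chi_i-\alpha_i)\psi)$, where $\psi=\varphi(\cdot,x,u_i)$ or
$\psi=\varphi_x(\cdot,x,u_i)z$. By the Arzel\`a--Ascoli theorem, for fixed
$u_0,\dots,u_k$ these $\psi$ form a precompact set in $L_\infty$, and so in $L_1$. The
norm $\|J((\chi_i-\alpha_i)\psi)\|_C$ never exceeds $\|\psi\|_{L_1}$. It is at most $2/N$
when $\psi$ is the indicator of an interval, as $\chi_i-\alpha_i$ has mean zero on each
cell. Step functions are dense in $L_1$, so this norm tends to zero as $N\to\infty$,
uniformly in $\alpha$ and on our set of $\psi$. By \eqref{int}, condition 3) holds with a
large $N=N(\varepsilon,u_0,\dots,u_k)$. For fixed $N$ the function
$\sum\chi_i\varphi(\cdot,x,u_i)$ is bounded in $L_\infty$ and depends continuously on
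$(x,\alpha)$ in $L_1$. So \eqref{int} gives 4) as well.

The function $h$ is Lipschitz, and $q=(h(0),h,v)\in K$. Suppose that
$(y^*,\lambda)\in\Lambda(q)$, and define $p$ by $-\dot p=p\,\wph_x$,
$p(1)=-\lambda\wG_1$. For $\xi\in\R^n$ and $\theta\in L_\infty$, the function
$z=A^{-1}(\xi+J\theta)$ satisfies $z(0)=\xi$ and $\frac d{dt}(pz)=p\theta$. The $x$-part
of the first line of \eqref{mult} therefore gives
$$
\langle y^*,\xi+J\theta\rangle=-\lambda\wG_1z(1)=p(0)\xi+\int_0^1p\theta\,dt.
$$
With this formula the $\xi$-part of that line becomes $p(0)=\lambda\wG_0$, and the last
two lines of \eqref{mult} become those of \eqref{pmp}. The second line becomes
$\int_0^1p\,(\wph-\varphi(\cdot,\wx,u))\,dt\ge0$ for all $u\in\cU$. Let $u$ equal a point
of a countable dense subset of $U$ on an arbitrary measurable set, and $\wu$ elsewhere.
This yields the maximum condition. So $(p,\lambda)$ solves \eqref{pmp}, which was
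excluded. Hence $\Lambda(q)=\emptyset$, and Theorem~\ref{T1} applies.
\end{proof}

\medskip
We end the section with comments on earlier work. The proof of Theorem~\ref{T1} in
\cite{AM} has four stages. The phase variable is eliminated from a convexified equation,
and the second derivative of the implicit function is computed. A separation is made for
each finite family of controls, and the results are joined by a compactness argument. A
quoted result provides solutions for mixed controls. Finally, a second-order inverse
function theorem that is stable under uniform perturbations is derived from Brouwer's
theorem and a quoted lemma on continuous right inverses.

In Section~1 the first stage disappears, because the phase variable stays among the
unknowns of the linear equations \eqref{lin}. The second reduces to a single separation,
because $\Gamma$ accounts for all controls at once. The simplex then supplies both the
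finite family and the right inverse. The third stage is the contraction $T^\tau_s$. Of the
fourth only Brouwer's theorem remains, because the step $\tau$ along $q$ is fixed by $|y|$
beforehand, so the quadratic terms are the constants $b$ and $c$. For the same reason
$u_0=\wu+\tau v$ does not vary in the fixed point arguments, and no continuity of the mix
in $u_0$ is needed.

The tools themselves are not new. Second-order necessary conditions without normality were
obtained from second-order variations and separation by Gilbert and Bernstein \cite{GB}
and Bernstein \cite{B}. The scheme closest to ours, with a parabolic variation, a simplex
and Brouwer's theorem, can be seen for instance in Deng \cite[Theorem~4.2]{D}, in a
problem with no operator equation and no mixes. Second-order controllability with ordinary
controls was studied by Warga \cite{W}. The notion of a mix is attributed in \cite{AM} to
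Tikhomirov; see \cite{AMmix,AMrel} for the first-order theory. Second-order conditions for
differential equations were later obtained by generalized needle variations in
\cite{AMneed}, by reduction to unconstrained problems in \cite{I}, and for local infimum
trajectories in \cite{AMinf}. We know of no earlier proof of the abstract
Theorem~\ref{T1} other than that of its authors.

The mix in the proof of Theorem~\ref{T2} is the usual chattering control. We took
$X=C^{1/2}$, and not $X=C$ as in \cite{AM}, because in the operator norm of $C$ this mix
need not satisfy the second inequality in \eqref{mix}. For $\varphi=ux$, $u_0=0$, $u_1=1$
and $\alpha_1=\frac12$, that norm equals $\frac12$ for every $N$.

\section{The role of the regularity assumption. Examples}

Both examples satisfy conditions 1)--3) at every admissible point. Moreover, their mixes
are continuous in $\alpha$ and satisfy \eqref{mix} for all $w$ and all $u_0,\dots,u_k$. So
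they satisfy the Basic Assumptions of \cite{AM} as printed.

Let $Z=\R^2$, let $\Omega$ be the open unit disc, and let
$\cU=\Omega\cup(\R\times\{2,3,\dots\})$, so that $\operatorname{int}\cU=\Omega$. Let
$X=Y$, let $f\equiv-1$, let $g$ be a continuous linear functional of $x$, and put
$$
F(\xi,x,u)=x-\phi(u)\Psi(x).
$$
Here $\Psi\colon X\to X$ is differentiable with $g(\Psi(0))=1$, and
$\phi\colon\cU\to\R$ vanishes on $\Omega$ and takes values of both signs. Near every
admissible point $F=x$, so 2) holds. Take $\ww=0$, $\wu=0$ and $q=0$. Then \eqref{mult}
forces $\lambda_1=0$, $y^*=-\lambda_2g$ and $\lambda_2\phi\ge0$ on $\cU$, whence
$\Lambda(0)=\emptyset$. As the mix we take the point
$\bigl(\sum_{i=0}^k\alpha_i\phi(u_i),\,j\bigr)$ with an integer $j>1+1/\varepsilon$.

\medskip
{\bf Example 1} ($F_x$ is constant, $F$ is discontinuous). Let $X=\R$, $g(x)=x$,
$\Psi\equiv1$ and $\phi(\sigma,j)=\lfloor j\sigma\rfloor/j$. The first difference in
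\eqref{mix} is smaller than $1/j$, and the second is zero. But $F=0$ implies that $g(x)$
is rational. So the system is not locally controllable.

\medskip
{\bf Example 2} ($F$ is continuous, $F_x$ is not locally bounded). For $z\in\ell_2$ let
$S(z)$ be the unit vector in the direction of $(1-\|z\|^2,z_1,z_2,\dots)$. This is a
smooth variant of Kakutani's mapping \cite{K}. It has no fixed point, since such a point
would be a unit vector equal to its own shift. Let $X=\R\times\ell_2$, with points
$x=(\beta,z)$, and put
$$
g(x)=\beta,\qquad\phi(\sigma,j)=\sigma,\qquad
\Psi(\beta,z)=\bigl(1,\ \beta^2S(z/\beta^3)\bigr),
$$
with $\Psi(0,z)=(1,0)$. The mapping $\Psi$ is differentiable everywhere, including the
points with $\beta=0$, because its second component has norm $\beta^2$. So $F$ is
continuous, and both differences in \eqref{mix} vanish. If $F=0$ and $\beta\ne0$, then
$\phi(u)=\beta$ and $z/\beta^3$ is a fixed point of $S$, which is impossible. Hence
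$g(x)=0$ whenever $F=0$, and again the system is not locally controllable.

\begin{thebibliography}{11}

\bibitem{AM} E.\,R.~Avakov and G.\,G.~Magaril-Il'yaev, \emph{Controllability and necessary
second-order optimality conditions in optimal control problems}, arXiv:1709.00683 (2017).
All references in the text are to this version. See also \emph{Controllability and
second-order necessary conditions for optimality}, Sb. Math. \textbf{210}:1 (2019), 1--23.

\bibitem{GB} E.\,G.~Gilbert and D.\,S.~Bernstein, \emph{Second-order necessary conditions
in optimal control: accessory-problem results without normality conditions}, J. Optim.
Theory Appl. \textbf{41} (1983), 75--106.

\bibitem{B} D.\,S.~Bernstein, \emph{A systematic approach to higher-order necessary
conditions in optimization theory}, SIAM J. Control Optim. \textbf{22} (1984), 211--238.

\bibitem{D} L.~Deng, \emph{Second order necessary conditions for optimal control problems
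with endpoints-constraints and convex control-constraints}, arXiv:2011.02618 (2020).

\bibitem{W} J.~Warga, \emph{Second order controllability and optimization with ordinary
controls}, SIAM J. Control Optim. \textbf{23} (1985), 49--60.

\bibitem{AMmix} E.\,R.~Avakov and G.\,G.~Magaril-Il'yaev, \emph{Mix of controls and the
Pontryagin maximum principle}, J. Math. Sci. (N.Y.) \textbf{217}:6 (2016), 672--682.

\bibitem{AMrel} E.\,R.~Avakov and G.\,G.~Magaril-Il'yaev, \emph{Relaxation and
controllability in optimal control problems}, Sb. Math. \textbf{208}:5 (2017), 585--619.

\bibitem{AMneed} E.\,R.~Avakov and G.\,G.~Magaril-Il'yaev, \emph{Generalized needles and
second-order conditions in optimal control}, Trudy Mat. Inst. Steklova \textbf{304}
(2019), 15--31.

\bibitem{I} A.\,D.~Ioffe, \emph{Towards the theory of strong minimum. A view from
variational analysis}, arXiv:1904.10647 (2019).

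\bibitem{AMinf} E.\,R.~Avakov and G.\,G.~Magaril-Il'yaev, \emph{Controllability and
second-order necessary conditions for local infimum trajectories in optimal control},
Proc. Steklov Inst. Math. \textbf{321} (2023), 1--23.

\bibitem{K} S.~Kakutani, \emph{Topological properties of the unit sphere of a Hilbert
space}, Proc. Imp. Acad. Tokyo \textbf{19} (1943), 269--271.

\end{thebibliography}

\end{document}
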